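\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem*{corollary*}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\def\O{\Omega}
\def\o{\omega}
\def\e{\varepsilon}
\def\Re{\operatorname{Re}}
\def\Im{\operatorname{Im}}

\title{Imposing a limit cycle on a chain of integrators\\
\Large A proof from one differential identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Koshkin and Jovanovic control a playground swing by a static feedback for a chain of integrators. When its gains form a Hurwitz polynomial, the feedback gives a two-dimensional output a stable harmonic limit cycle, and keeps the remaining variables bounded and oscillatory. Their proof takes the limit cycle from earlier work, where it comes from LaSalle's invariance principle. We replace this step by a one-line identity, found by squaring the closed loop equation. The rest follows from the solution formula for a scalar first order linear equation, with no matrices, limit sets or stability theorems. The argument also shows that every trajectory with non-zero initial output approaches a harmonic oscillation of fixed phase exponentially fast.
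\medskip

\textbf{Keywords}: limit cycle, orbital stabilization, static state feedback, zero dynamics, strict Lyapunov function, reaction wheel pendulum
\medskip

\textbf{MSC}: 34C15 70K05 93D15 70Q05
\end{abstract}

\section{Introduction}

Our aim is a short and self-contained proof of the theorem on which Koshkin and Jovanovic base their torque control of a playground swing \cite[Theorem 1]{KJ}. Without damping, their balanced swing becomes a chain of four integrators after a change of variables. The theorem supplies a static feedback that makes such a chain, of any length, oscillate with a chosen frequency and amplitude. Its original proof has three ingredients:
\begin{enumerate}
\item Matrix identities that split off a two-dimensional subsystem.
\item A stable limit cycle for that subsystem. This is quoted from \cite{AIb} as a consequence of LaSalle's invariance principle.
\item A companion matrix description of the other variables, which are treated as driven by an exactly harmonic input.
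\end{enumerate}

The nonlinear difficulty is in the second item. The feedback changes the energy of an oscillator through its damping, and damping does no work when the velocity is zero. One must therefore rule out that the energy stalls short of its target. The simplest earlier argument known to us uses the squared energy error as a Lyapunov function, invokes the invariance principle, finds the largest invariant set on which the derivative vanishes, and then excludes the equilibrium. Yi, Ortega, Wu and Zhang follow the same steps for a more general class of systems \cite[Proposition 2]{YOWZ}. This route rests on the theory of limit sets, and by itself gives neither a rate nor a limiting phase.

We observe that the square of the damping force is an exact time derivative. Expanding the square shows that the integral of the squared velocity grows at least linearly along every non-zero solution of the subsystem, and then the energy error decays exponentially. After that the nonlinear term is just a decaying input to a linear equation. The first and the third items are handled by writing the output as a differential polynomial in one variable. For these two items our contribution is only economy of presentation.

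The control law is that of \cite{KJ}, where it is derived from the dynamic feedback of \cite{AIb}. A related design, which first assigns a pair of imaginary eigenvalues and then regulates the amplitude, is due to Knoll and R\"obenack \cite{KR}. Our identity contains the product of position and velocity. Correcting an energy by this product is a classical way to get decay estimates, see \cite{HZ} and the history in \cite[Remark 6]{Cor}, and general methods for making Lyapunov functions strict are developed in \cite{MM}. What we have not seen elsewhere is the exact identity for this oscillator, which holds on the whole plane and has no small parameter to tune.
\medskip

Section ``Chain of integrators: control law and closed loop'' reduces the problem to two scalar equations. Section ``Squaring the equation and imposing a limit cycle'' contains the theorem and its proof. In Section ``From chain of integrators to balanced swing'' we recover the application to the undamped swing, for motions that stay below the horizontal. The limitations of the method are noted in Conclusions.

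\section{Chain of integrators: control law and closed loop}

Let $n\geq3$ and $D:=d/dt$. The \textbf{\textit{chain of integrators}} with the control $w$ is
\begin{equation}\label{Chain}
\dot x_1=x_2,\quad\dots,\quad\dot x_{n-1}=x_n,\quad\dot x_n=w,
\end{equation}
so that $x_k=D^{k-1}x_1$. Given real gains $\lambda_i$, set $p(s):=s^{n-2}+\sum_{i=1}^{n-2}\lambda_is^{i-1}$. The output of \cite{KJ} and its \textbf{\textit{energy}} (denoted $\varphi$ there) are
$$
y_1:=x_{n-1}+\sum_{i=1}^{n-2}\lambda_ix_i,\qquad
y_2:=x_n+\sum_{i=1}^{n-2}\lambda_ix_{i+1},\qquad
E:=\frac12y_2^2+\frac12\O^2y_1^2,
$$
and the control law is
\begin{equation}\label{Law}
w=-\O^2y_1-\kappa(E-r^2)\,y_2-\sum_{i=1}^{n-2}\lambda_ix_{i+2}.
\end{equation}
We abbreviate $y:=y_1$ and call $\e:=E-r^2$ the \textbf{\textit{energy error}}. By \eqref{Chain}, $y=p(D)x_1$, $\dot y=y_2$ and $\ddot y=w+\sum\lambda_ix_{i+2}$. Hence the closed loop system is equivalent to
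\begin{equation}\label{Closed}
\begin{cases}
\ddot y+\O^2y=-\kappa\,\e\,\dot y\\
p(D)x_1=y.
\end{cases}
\end{equation}
The \textbf{\textit{zero dynamics}} is the motion of $x_1,\dots,x_{n-2}$ when the output is on the ellipse $E=r^2$. Note that $y=\dot y=0$ is an equilibrium of the first equation, so convergence to the ellipse requires $E(0)>0$.

\section{Squaring the equation and imposing a limit cycle}

Call a function of $t\geq0$ \textbf{\textit{transient}} if it is $O(e^{-\delta t})$ for some $\delta>0$. The first assertion below is \cite[Theorem 1]{KJ}. Parts (a) and (b) make it precise and extend it to trajectories off the cycle.

\begin{theorem}\label{Main}
Let $\O,\kappa,r>0$ and let $p$ be Hurwitz, i.e.\ all its roots have negative real parts. Then under the control \eqref{Law} the output $(y_1,y_2)$ has the stable limit cycle $E=r^2$, on which $y_1$ is harmonic with the frequency $\O$ and the amplitude $r\sqrt2/\O$, and the zero dynamics is bounded and oscillatory. More precisely, all solutions exist for $t\geq0$, and those with $E(0)>0$ have the following properties.
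\begin{enumerate}
\item[(a)] $|\e|$ does not increase, and $|\e(t)|\leq K|\e(0)|\,e^{-2\kappa mt/3}$, where $m:=\min\{E(0),r^2\}$ and $K$ is a continuous function of $E(0)$.
\item[(b)] There is a sinusoid $X$ with the frequency $\O$ and the amplitude $\frac{r\sqrt2}{\O|p(i\O)|}$ such that $x_k-D^{k-1}X$ is transient for $k=1,\dots,n$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By \eqref{Closed}, $\dot\e=\dot y(\ddot y+\O^2y)=-\kappa\e\dot y^2$, so
\begin{equation}\label{Err}
\e(t)=\e(0)\exp\Big(-\kappa\int_0^t\dot y^2\,d\tau\Big).
\end{equation}
Thus $|\e|$ does not increase and $m\leq E\leq M:=\max\{E(0),r^2\}$. Since $y,\dot y$ stay bounded and the equation for $x_1$ is linear, solutions exist for all $t\geq0$. The ellipse $\e=0$ is invariant and Lyapunov stable. On it $\ddot y+\O^2y=0$, which gives the stated frequency and amplitude.

Squaring the first equation in \eqref{Closed} gives $(\ddot y+\O^2y)^2=\kappa^2\e^2\dot y^2=-\kappa\e\dot\e$. Therefore, the function $H:=2y\dot y+\frac{\kappa\e^2}{2\O^2}$ satisfies
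\begin{equation}\label{Key}
\boxed{\ \dot H=2\dot y^2+2y\ddot y-\frac{(\ddot y+\O^2y)^2}{\O^2}=3\dot y^2-2E-\frac{\ddot y^2}{\O^2}\ }
\end{equation}
and so $3\int_0^t\dot y^2\,d\tau\geq2mt+H(t)-H(0)$. But $\O|y\dot y|\leq E$, hence $|H|\leq B:=\frac{2M}{\O}+\frac{\kappa\e(0)^2}{2\O^2}$. Substituting into \eqref{Err} proves (a) with $K=e^{2\kappa B/3}$. In particular, the ellipse attracts every non-zero output, so it is a stable limit cycle.

(b) Suppose that $(D-s)u=f$ with a transient $f$. Then
\begin{equation}\label{First}
u(t)=e^{st}\Big(u(0)+\int_0^te^{-s\tau}f(\tau)\,d\tau\Big).
\end{equation}
If $\Re s<0$ this shows that $u$ is transient. If $s=i\O$ the integral converges exponentially fast, so $u-ae^{i\O t}$ is transient for some constant $a$.

The second case applies to $\zeta:=\dot y+i\O y$, because $(D-i\O)\zeta=-\kappa\e\dot y$ is transient by (a). Here $|a|=r\sqrt2$, since $|\zeta|^2=2E\to2r^2$. Set
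\begin{equation}\label{X}
X:=\Im\frac{ae^{i\O t}}{\O\,p(i\O)},\qquad d:=x_1-X.
\end{equation}
Then $Dp(D)d$ and $\O p(D)d$ are the real and imaginary parts of $\zeta-ae^{i\O t}$, so they are transient. By the first case, we can remove the linear factors of $p$ from $p(D)d$ one at a time, and the result stays transient. This gives a monic polynomial $q$ of each degree $n-1,n-2,\dots,0$ with transient $q(D)d$. These polynomials span all polynomials of degree less than $n$, so $D^{k-1}d=x_k-D^{k-1}X$ is transient for $k=1,\dots,n$. Taking $E(0)=r^2$ gives the claim about the zero dynamics.
\end{proof}

\begin{remark}
For the zero dynamics alone, part (b) is even shorter. On the ellipse $\zeta=ae^{i\O t}$ exactly, so $d$ solves the homogeneous equation $p(D)d=0$ and decays along with its derivatives.
\end{remark}

\begin{remark}
Identity \eqref{Key} can be read as an explicit strict Lyapunov function. For $W:=\e^2e^{2\kappa H/3}$ it gives
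$$
\dot W=-\frac{2\kappa}3\Big(2E+\frac{\ddot y^2}{\O^2}\Big)W,
$$
which is negative everywhere except on the cycle and at the origin. The exact decay rate also follows. When $E(0)>0$, the velocity $\dot y$ differs by a transient from a sinusoid of amplitude $r\sqrt2$. Hence $\int_0^t\dot y^2\,d\tau=r^2t+O(1)$, and $\e(t)=\e(0)\,e^{-\kappa r^2t+O(1)}$ by \eqref{Err}.
\end{remark}

\section{From chain of integrators to balanced swing}

The proof of the main theorem is complete, and we turn to its application. The swing is equivalent to a chain of integrators only on a part of its state space, so we first check that trajectories starting near the periodic motion stay near it. The sinusoids $X$ in \eqref{X} with $|a|=r\sqrt2$ solve \eqref{Closed} and are time shifts of each other. Let $\Gamma\subset\mathbb R^n$ be the closed orbit traced by $(X,DX,\dots,D^{n-1}X)$.

\begin{corollary*}
Under the assumptions of Theorem \ref{Main} there are $L,\delta>0$ such that $\operatorname{dist}(x(t),\Gamma)\leq L\eta\,e^{-\delta t}$ for all $t\geq0$ whenever $\eta:=\operatorname{dist}(x(0),\Gamma)$ is small enough.
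\end{corollary*}

\begin{proof}
We keep track of the constants in the proof above. Fix $0<\delta<\kappa r^2/3$ so that all roots of $p$ have $\Re s<-\delta$. Let $a_0$ be the value of $\zeta$ at a point of $\Gamma$ nearest to $x(0)$. This point is the initial state of $X$ for $a=a_0$. Since $\zeta$ is linear in $x$, we have $\zeta(0)=a_0+O(\eta)$ and $\e(0)=O(\eta)$. For small $\eta$ also $m\geq r^2/2$, so (a) gives $\e\dot y=O(\eta e^{-\delta t})$ with a uniform constant. By \eqref{First}, $a=a_0+O(\eta)$ and $\zeta-ae^{i\O t}=O(\eta e^{-\delta t})$. As $X$ is real linear in $a$, it follows that $D^kd(0)=O(\eta)$ for $k<n$. Each use of \eqref{First} to remove a factor of $p$ then preserves the bound $O(\eta e^{-\delta t})$.
\end{proof}

Let $\phi$ be the angle of the swing with the vertical, $\theta$ the angle of the body with the swing, $I_1,I_2$ the corresponding moments of inertia, and $\o$ the natural frequency. With $\psi:=-\frac{I_2}{I_1}(\phi+\theta)$ and a rescaled torque $v$, the undamped \textbf{\textit{balanced swing}} of \cite{KJ} is
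\begin{equation}\label{Swing}
\ddot\phi+\o^2\sin\phi=v,\qquad\ddot\psi=v.
\end{equation}
We use the same linearizing output as \cite{KJ}, which comes from the reaction wheel pendulum \cite{SCL}. For $x_1:=(\psi-\phi)/\o^2$ successive differentiation gives
$$
x_2=\frac{\dot\psi-\dot\phi}{\o^2},\quad x_3=\sin\phi,\quad x_4=\dot\phi\cos\phi,\quad
\dot x_4=v\cos\phi-(\dot\phi^2+\o^2\cos\phi)\sin\phi.
$$
These variables map the region $|\phi|<\frac\pi2$ diffeomorphically onto $|x_3|<1$. There the torque
\begin{equation}\label{Torque}
v=\frac{w+(\dot\phi^2+\o^2\cos\phi)\sin\phi}{\cos\phi}
\end{equation}
turns \eqref{Swing} into \eqref{Chain} with $n=4$. (The plus sign after $w$ is misprinted as a minus in \cite[(15)]{KJ}.) The polynomial $p(s)=s^2+\lambda_2s+\lambda_1$ is Hurwitz for $\lambda_1,\lambda_2>0$, and the amplitude of $\ddot X$ is
$$
\rho:=\frac{r\O\sqrt2}{\sqrt{(\lambda_1-\O^2)^2+\lambda_2^2\O^2}}.
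$$
This leads to \cite[Theorem 2]{KJ}, with its domain of validity made explicit.

\begin{theorem}\label{SwingThm}
Let $\O,\kappa,r,\lambda_1,\lambda_2>0$ and $\rho<1$. Consider a solution of \eqref{Swing} under the control \eqref{Law}, \eqref{Torque} that has $E(0)>0$ and stays in $|\phi|<\frac\pi2$ for all $t\geq0$. Every solution that starts close enough to $\Gamma$ is of this kind. Then for some phase $\gamma$, up to transients,
$$
\phi=\sin^{-1}\big(\rho\cos(\O t+\gamma)\big),\qquad
\theta=-\Big(1+\frac{I_1}{I_2}\Big)\phi+\frac{I_1\o^2}{I_2\O^2}\,\rho\cos(\O t+\gamma).
$$
In particular, both angles are bounded and asymptotically periodic. The limiting motion of $\phi$ has the amplitude $\sin^{-1}\rho$, and its largest Fourier component has the frequency $\O$.
\end{theorem}

\begin{proof}
On $\Gamma$ we have $|x_3|\leq\rho<1$ and $E=r^2$, so by the Corollary nearby solutions stay in $|x_3|<1$ and have $E(0)>0$. By Theorem \ref{Main}(b), up to transients, $x_3=\rho\cos(\O t+\gamma)$ and $x_1=-\O^{-2}\rho\cos(\O t+\gamma)$. Both formulas now follow from $\phi=\sin^{-1}x_3$ and $\theta=-(1+\frac{I_1}{I_2})\phi-\frac{I_1}{I_2}\o^2x_1$, because $\sin^{-1}$ is Lipschitz near $[-\rho,\rho]$. Finally, the Taylor series of $\sin^{-1}$ consists of odd powers with positive coefficients, and in
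$$
\cos^{2k+1}\tau=4^{-k}\sum_{j=0}^k\binom{2k+1}{k-j}\cos(2j+1)\tau
$$
all coefficients are positive and the one with $j=0$ is the largest.
\end{proof}

\begin{remark}
The restrictions come from the singularity of \eqref{Torque}, which is noted in \cite[Remark 1]{KJ}. If $\rho=1$ the orbit $\Gamma$ touches the singular set $|x_3|=1$. If $\rho>1$ then, by Theorem \ref{Main}(b), every solution with $E(0)>0$ reaches that set in finite time. Even for $\rho<1$, a solution with fixed $x_1(0)$, $x_2(0)$ and $x_4(0)>0$ reaches it when $x_3(0)$ is close enough to $1$.
\end{remark}

\begin{remark}
There is no singularity for the linearized damped swing $\ddot\phi+c\dot\phi+\o^2\phi=v$, $\ddot\psi=v$. The output $x_1=\frac{\psi-\phi}{\o^2}-\frac{c(\dot\psi-\dot\phi)}{\o^4}+\frac{c^2\phi}{\o^4}$ of \cite{KJ} has $\dot x_1=\frac{\dot\psi-\dot\phi-c\phi}{\o^2}$ and $\ddot x_1=\phi$, so $v=w+c\dot\phi+\o^2\phi$ produces \eqref{Chain} with $x_3=\phi$. For $\O,\kappa,r,\lambda_1,\lambda_2>0$ and $E(0)>0$, Theorem \ref{Main}(b) gives $\phi=\rho\cos(\O t+\gamma)$ up to a transient, with the whole state bounded and oscillatory. This recovers \cite[Theorem 3]{KJ}.
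\end{remark}

\section{Conclusions}

The limit cycle theorem of Koshkin and Jovanovic reduces to differentiating two functions, the energy and $H$, and solving first order linear equations. The computation that takes the place of the invariance principle also bounds the duration of the transient in the energy, and this yields the limiting phase and orbital stability in the full state space.

The cancellation in \eqref{Key} uses the linearity of the restoring force $\O^2y$. This is all that the theorem requires, but for non-quadratic energies the invariance principle remains the more flexible tool. Our results also do not cover the nonlinear swing with damping in the upper joint, or the unbalanced swing, for which the reduction to a chain of integrators used here is unavailable.

\end{document}
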